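# VARIANCE FUNCTION ESTIMATION VIA MODEL SELECTION WITHOUT PRIOR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a random design regression whose mean and log-variance are piecewise polynomials of fixed degrees on two unknown equipartitions. Ledwina and Mielniczuk (2010) proved weak consistency of a BIC-type selection rule for Gaussian errors, a finite list of models and bounded coefficients. We let the rule search all pairs of equipartitions, with unrestricted coefficients, and discard only the models with unbounded Gaussian likelihood. Suppose that the design density is bounded away from zero and infinity, and that the errors have a bounded density and a finite moment of order greater than four. Then a penalty $a_n=o(n)$ per parameter is weakly consistent if and only if $a_n\to\infty$. For nondecreasing $a_n$, strong consistency is characterized by an explicit series test, which BIC passes. Under the same assumptions, with $o(n)$ intervals for the mean, unbounded likelihoods first appear at $(1+o(1))f_*n/\log n$ intervals for the variance, where $f_*$ is the essential infimum of the design density. For Gaussian errors and bounded coefficients, consistency over the infinite list requires only a positive design density.

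*Mathematics Subject Classification*: 62F12, 62G20, 60F15.

*Key words and phrases*: Bayes Information Criterion, heteroscedastic regression, minimal penalty, model selection, unbounded likelihood.

## I. Introduction

In the heteroscedastic regression model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

one may describe $m$ and $\log\sigma^2$ by piecewise polynomials on $k$ and $l$ equal intervals, and choose $(k,l)$ by penalized likelihood. This method is due to Ledwina and Mielniczuk (2010). Their Theorem 1 shows that the most parsimonious correct model is selected with probability tending to one. It assumes Gaussian errors, fixed bounds $k\le K$ and $l\le L$, and a fixed bound $B$ on all coefficients. In their simulations the list grows with $n$, a case which they leave without theory.

For finite lists, general consistency theorems were given by Nishii (1988) and Sin and White (1996), and the $\log\log n$ scale for strong consistency goes back to Hannan and Quinn (1979). Csiszár and Shields (2000) removed the prior bound on the order of a Markov chain. The closest general result is that of Gassiat and van Handel (2013). They treat nested families without a bound on the order, under a local entropy condition, and use sieves for noncompact parameter sets. They show that the minimal penalty has order $\log\log n$ and describe the fluctuations of the likelihood ratio for a fixed pair of models. Mendes (2026) allows dependence and non-identifiability in penalized least squares, with $o(\log n)$ candidate models for BIC in his examples.

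For heteroscedastic models, Gendre (2008) proved risk bounds using two replicates and a known bound on the variance ratio. Kolar and Sharpnack (2012) studied a penalized pseudolikelihood for sparse log-linear variances.

These results do not cover (1) when $K$, $L$ and $B$ are all removed. The models are not nested, and the likelihood of a heteroscedastic regression can be unbounded, as noted by Crisp and Burridge (1994). Here it is unbounded for all but finitely many $(k,l)$ at every sample size, and one might expect models close to that boundary to overfit badly.

We show that they do not. If the design density is bounded above and below and the errors satisfy mild conditions, the maximized log-likelihood ratio of every model is eventually either infinite or at most $C(k+l+\log\log n)$. So it suffices to discard the models with unbounded likelihood, which can be recognized from the design alone. For the resulting rule we give necessary and sufficient conditions on a penalty of order $o(n)$ for weak consistency and, if the penalty is monotone, for strong consistency. We also locate the first models that must be discarded. Finally, under exactly the assumptions of Ledwina and Mielniczuk, we extend their theorem to the infinite list and to almost sure convergence.

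Sec. II describes the models and states the results, which are proved in Sec. III. Appendix I verifies some basic properties of the models. Appendix II contains a counterexample.

## II. Statistical framework and results

### A. Parametric heteroscedastic regression models

We take $X$ to have values in $[0,1)$, and fix $s,t\ge1$. The intervals $[(j-1)/k,j/k)$, $1\le j\le k$, are called *$k$-cells*. Let $\mathcal M_k$ consist of the functions that are polynomials of degree less than $s$ on each $k$-cell. Define $\mathcal V_l$ in the same way with degree less than $t$.

The observations $(X_i,Y_i)$ are independent copies of $(X,Y)$, where

$$Y=m_0(X)+\sigma_0(X)\epsilon,\qquad \sigma_0^2=e^{v_0},\qquad m_0\in\bigcup_k\mathcal M_k,\quad v_0\in\bigcup_l\mathcal V_l .$$

The error $\epsilon$ is independent of $X$, with $E\epsilon=0$ and $E\epsilon^2=1$. The variable $X$ has a density $f>0$. We use two further assumptions.

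**(A1)** $f_*=\operatorname{ess\,inf}f>0$ and $f^*=\operatorname{ess\,sup}f<\infty$.

**(A2)** $\epsilon$ has a bounded density, and $E|\epsilon|^q<\infty$ for some $q>4$.

Put $\zeta_i=\epsilon_i^2-1$ and $\kappa=E\zeta_1^2/2$, so that $\kappa=1$ for Gaussian errors.

For $S\subset[0,1)$, let $\sum_S$ denote summation over those $i\le n$ with $X_i\in S$, and let $N_S$ be their number. Write $|S|$ for Lebesgue measure and $\|w\|_S=\sup_S|w|$. Define

$$F_S(m,v)=\sum_S\big\{v(X_i)+(Y_i-m(X_i))^2e^{-v(X_i)}\big\},\qquad G_S(m,v)=F_S(m_0,v_0)-F_S(m,v).$$

The subscript is omitted when $S=[0,1)$. Up to terms free of $(m,v)$, the Gaussian log-likelihood is $-F/2$. Set

$$\Lambda_n(k,l)=\sup_{\mathcal M_k\times\mathcal V_l}G(m,v).$$

A pair $(k,l)$ is *admissible* if $\Lambda_n(k,l)<\infty$, that is, if its likelihood is bounded. It is *correct* if $(m_0,v_0)\in\mathcal M_k\times\mathcal V_l$.

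The word *eventually* means almost surely for all large $n$. The letters $c,C$ denote positive nonrandom constants that may change from line to line. They do not depend on $n$, nor on $(k,l)$ unless that pair is fixed.

### B. Properties of the family of models

Let $k_0$ and $l_0$ be the least integers with $m_0\in\mathcal M_{k_0}$ and $v_0\in\mathcal V_{l_0}$. Inspection of the break points gives the first property.

**(C1)** A pair $(k,l)$ is correct if and only if $k_0\mid k$ and $l_0\mid l$.

The next four properties use (A2) but not (A1). They are proved in Appendix I.

**(C2)** For given $s+1$ observations, let $Q$ be the residual sum of squares of the best polynomial fit of degree less than $s$. Then $P(Q\le y^2\mid X_1,X_2,\dots)\le Cy$ for $y>0$. Let $(s+1)\delta_n$ be the minimum of $Q$ over all such subsets of the first $n>s$ observations. Then $\delta_n>0$ almost surely, and $\delta_n\ge n^{-2s-7}$ eventually.

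Given $k$, call an $l$-cell $S$ *degenerate* if there is a polynomial $w$ of degree less than $t$ such that

- $\sum_Sw(X_i)<0$, and
- no $k$-cell contains more than $s$ of the points $X_i\in S$ with $w(X_i)<0$.

**(C3)** Almost surely, for $n>s$, the pair $(k,l)$ is admissible if and only if no $l$-cell is degenerate. On a nondegenerate cell,

$$F_S(m,v)\ge -N_S\log(n/\delta_n)\qquad\text{for all }(m,v)\in\mathcal M_k\times\mathcal V_l. \tag{2}$$

This criterion is of the same kind as the classical conditions for the existence of maximum likelihood estimates, such as that of Silvapulle (1981). It involves only the design. Taking $w=-1$ shows that a nonempty $l$-cell is degenerate if it shares at most $s$ points with each $k$-cell. For $t=1$ there are no other degenerate cells. In particular, only finitely many pairs are admissible for each $n$.

Let $\alpha,\beta,\gamma,\mu>0$ and $0<\rho\le1$, and put $T=\lceil8\beta t^2/\alpha\rceil$. Call an $l$-cell $S$ *regular* if the following two conditions hold.

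- **(R1)** $N_S\le\beta\mu$, and $\sum_S|w(X_i)|\ge\alpha\mu\|w\|_S$ for every polynomial $w$ of degree less than $t$.
- **(R2)** $\inf_{m\in\mathcal M_k}\sum_J(Y_i-m(X_i))^2\ge\gamma\rho\mu$ for each of the $T$ equal subintervals $J$ of $S$.

**(C4)** On a regular cell, with $C$ depending only on $\beta$ and $\gamma$,

$$F_S(m,v)\ge\mu\big\{\tfrac12\alpha\|v\|_S-C\log(e/\rho)\big\}\qquad\text{for all }(m,v)\in\mathcal M_k\times\mathcal V_l. \tag{3}$$

**(C5)** Fix $(k,l)$. Eventually this pair is admissible and the supremum defining $\Lambda_n(k,l)$ is attained. If the pair is not correct, then $\limsup\Lambda_n(k,l)/n<0$ a.s. If it is correct, let $\phi$ and $\psi$ be orthonormal bases of $\sigma_0^{-1}\mathcal M_k$ and $\mathcal V_l$ in $L^2(f)$. Then

$$\Lambda_n(k,l)=\frac1n\Big|\sum_{i\le n}U_i\Big|^2+o(1)\ \text{ a.s.},\qquad U_i=\big(\epsilon_i\phi(X_i),\,2^{-1/2}\zeta_i\psi(X_i)\big). \tag{4}$$

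In that case every maximizer is within $O(\sqrt{\log\log n/n})$ of $(m_0,v_0)$ in the supremum norm, a.s.

### C. Penalized selection criteria

For a positive sequence $a_n$, define

$$\mathcal S_n(k,l)=-\tfrac12\inf_{\mathcal M_k\times\mathcal V_l}F-a_n(sk+tl).$$

The BIC-type penalty corresponds to $a_n=\frac12\log n$. Let $(\hat k,\hat l)$ maximize $\mathcal S_n$ over **all admissible pairs in $\mathbb N^2$**. Ties, and the case in which no pair is admissible, may be handled arbitrarily. Let $\hat\sigma^2$ be the maximum likelihood estimator of the variance function in the selected model.

We also consider the bounded models of Ledwina and Mielniczuk (2010). Let $\mathcal M_k^B$ and $\mathcal V_l^B$ consist of the functions whose Legendre coefficients on every cell are at most $B$ in absolute value. The Legendre polynomials are carried to each cell by an affine change of variable, so they are bounded by one. The corresponding quantities are denoted by $\mathcal S_n^B$ and $\Lambda_n^B$.

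### D. Main asymptotic results

Put $d_1=sk_0$ and $d_2=tl_0$.

**THEOREM 1.** *Assume (A1), (A2) and $a_n=o(n)$.*

(i) *$P((\hat k,\hat l)=(k_0,l_0))\to1$ if and only if $a_n\to\infty$.*

(ii) *Let $a_n$ be nondecreasing. The probability that $(\hat k,\hat l)=(k_0,l_0)$ for all large $n$ is one or zero according as the series*

$$\sum_n\frac1n\Big\{a_n^{d_1/2}e^{-d_1a_n}+a_n^{d_2/2}e^{-d_2a_n/\kappa}\Big\} \tag{5}$$

*converges or diverges.*

**REMARK 1.** The series converges for BIC. For $a_n=a\log\log n$, $n\ge3$, it converges exactly when

$$a>a_*:=\max\Big\{\frac1{sk_0},\frac{\kappa}{tl_0}\Big\}.$$

Thus the choice $a>\max(1/s,\kappa/t)$ works for every $(k_0,l_0)$. The proof shows that the two competitors $(2k_0,l_0)$ and $(k_0,2l_0)$ alone determine the test. Searching all other admissible models requires no additional penalty.

**COROLLARY 1.** *If the assumptions of Theorem 1(ii) hold and (5) converges, then*

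$$\sup_x|\hat\sigma^2(x)-\sigma_0^2(x)|=O\big(\sqrt{\log\log n/n}\big)\quad\text{a.s.}$$

The next result shows how long a list can be before any model has to be discarded.

**THEOREM 2.** *Assume (A1) and (A2). Let $K_n=o(n)$ and $0<\delta<1$. Eventually the following statements hold.*

(i) *Every pair with $k\le K_n$ and $l\le(1-\delta)f_*n/\log n$ is admissible.*

(ii) *No pair with $l\ge(1+\delta)f_*n/\log n$ is admissible.*

The constant is the one that governs maximal spacings; compare Deheuvels (1984). It does not depend on $s$ or $t$.

**COROLLARY 2.** *Assume (A1) and (A2), and let $a_n=\frac12\log n$. Let $K_n\ge k_0$, $K_n=o(n)$ and $L_n\ge l_0$. Maximize $\mathcal S_n$ over all $k\le K_n$ and $l\le L_n$, without discarding infinite values. This rule is strongly consistent if $\limsup L_n\log n/n<f_*$. It is not even weakly consistent if $\limsup L_n\log n/n>f_*$.*

Bounded coefficients make (A1) unnecessary in the Gaussian case. The following result contains Theorem 1 of Ledwina and Mielniczuk (2010).

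**THEOREM 3.** *Let $\epsilon\sim N(0,1)$, $f>0$, $B<\infty$ and $(m_0,v_0)\in\mathcal M^B_{k'}\times\mathcal V^B_{l'}$. Let $E_n$ be the event that $\mathcal S_n^B(k',l')>\mathcal S_n^B(k,l)$ simultaneously for all $(k,l)\in\mathbb N^2$ such that $sk+tl>sk'+tl'$ or $(m_0,v_0)\notin\mathcal M_k^B\times\mathcal V_l^B$.*

*If $a_n\to\infty$ and $a_n=o(n)$, then $P(E_n)\to1$. If in addition $\liminf a_n/\log n>0$, then $E_n$ holds eventually.*

**REMARK 2.** In Theorem 1, (A1) cannot be replaced by $f>0$. Appendix II gives a positive density for which BIC over the admissible pairs is inconsistent, with Gaussian errors. Misspecified mean or variance functions and the restricted likelihood criterion are not treated here.

## III. Proofs of the main results

### A. Probabilistic tools

Besides the usual Chernoff, Hoeffding and Bernstein bounds, we use four facts.

**(T1)** Suppose an event has probability $p$ when the sample size is Poisson with mean $n$. Then its probability for sample size $n$ is at most $e\sqrt n\,p$, because the Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. In the Poisson model, disjoint intervals carry independent data.

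**(T2)** Let $Z_i$ be independent centred vectors in a separable Hilbert space. Suppose that $\|Z_i\|\le b$, $\sum E\|Z_i\|^2\le V$, and $\sum E\langle Z_i,y\rangle^2\le V_*\|y\|^2$ for all $y$. Talagrand's inequality, in the form of Klein and Rio (2005), gives a universal $C$ such that

$$P\Big(\Big\|\sum Z_i\Big\|^2>C(V+V_*x+b^2x^2)\Big)\le e^{-x},\qquad x>0.$$

**(T3)** Partial sums $S_n$ of independent vectors satisfy $P(\max_{n\le N}\|S_n\|>3y)\le3\max_{n\le N}P(\|S_n\|>y)$ (Etemadi (1985)).

**(T4)** Let $S_n$ be sums of i.i.d. centred vectors in $\mathbb R^p$ with identity covariance and a finite moment of order greater than two. Let $R_n=|S_n|^2/n+o(1)$ a.s., and let $b_n>0$ be nondecreasing. If $\sum n^{-1}b_n^{p/2}e^{-b_n/2}$ converges, then $R_n<b_n$ eventually. If it diverges, then $R_n>b_n$ infinitely often, a.s.

This is the Kolmogorov–Erdős–Feller test; see Theorem 2.4 of Dierickx and Einmahl (2018). Their normalization by a truncated covariance matrix changes $|S_n|^2/n$ by $o(1)$ under our moment condition. Terms $o(1)$ are absorbed by applying the test to $b_n\pm1$.

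### B. Proof of Theorem 2

(i) Suppose that a pair in the stated range has a degenerate cell $S$, with polynomial $w$ normalized so that $\|w\|_S=1$. At most $p=s(k/l+2)$ points of $S$ have $w(X_i)<0$. Since $\sum_Sw(X_i)<0$, we get

$$\sum_S|w(X_i)|\le2p=o(n|S|),$$

uniformly over the range of $(k,l)$.

Fix a small $\tau>0$. Remove from $S$ the points within $\tau|S|/(2t)$ of the real part of a complex root of $w$. The remaining set $E$ is a union of at most $t$ intervals, and $|S\setminus E|\le\tau|S|$. For $x\in E$, $y\in S$ and any root $z$, we have $|y-z|\le(1+2t/\tau)|x-z|$. Hence $|w|\ge(1+2t/\tau)^{-t}$ on $E$, and so $N_E=o(n|S|)$.

Put $\ell_n=\log n/((1-\delta)f_*n)$, so that $\ell_n\le|S|$. Cut $S$ into $\lfloor|S|/\ell_n\rfloor$ equal windows, whose common length lies in $[\ell_n,2\ell_n]$. At least half of the windows have a fraction $1-2\tau$ or more of their length in $E$. By averaging, one of these contains only $o(n\ell_n)=o(\log n)$ sample points of $E$. Its intersection $H$ with $E$ is a union of at most $t$ intervals, with diameter at most $2\ell_n$ and $|H|\ge(1-2\tau)\ell_n$.

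Let $N$ be the largest number of the form $\lfloor(1+\tau)^r\rfloor$ not exceeding $n$. For large $n$ we have $(1-2\tau)\ell_N\le\ell_n\le\ell_N$. Take a grid of mesh $\tau\ell_N/(2t)$. Then $H$ contains a union $H'$ of grid intervals, with diameter at most $2\ell_N$ and $|H'|\ge(1-5\tau)\ell_N$. For fixed $\tau$ there are $O(N)$ such unions.

Choose $\tau$ so that $(1-5\tau)/(1-\delta)=1+3\tau'$ with $\tau'>0$. For $\theta,\omega>0$, the probability that a given $H'$ contains at most $\omega\log N$ of $X_1,\dots,X_N$ is bounded by

$$\exp\big\{\theta\omega\log N-(1-e^{-\theta})(1+3\tau')\log N\big\}.$$

Taking $\theta$ large and then $\omega$ small makes this at most $N^{-1-\tau'}$. The union bound $O(N^{-\tau'})$ is summable in $r$. Thus eventually no such $H$ exists, and (C3) gives (i).

(ii) A cell containing exactly one point is degenerate for every $k$. Two of $X_1,\dots,X_n$ lie within $n^{-5}$ of each other with probability $O(n^{-3})$. This disposes of all $l>n^5$.

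For the remaining $l$, use the Poisson model and put $\lambda_S=nP(X\in S)\ge f_*n/l$. The averages of $f$ over the $l$-cells converge to $f$ in $L^1$, and $\{f<(1+\delta/4)f_*\}$ has positive measure. Hence, for large $n$, at least $cl$ cells satisfy

$$\lambda_S\le(1+\delta/2)f_*\frac nl\le\frac{1+\delta/2}{1+\delta}\log n.$$

The probability that no cell contains exactly one point is therefore at most

$$\exp\Big(-\sum_S\lambda_Se^{-\lambda_S}\Big)\le\exp\big(-cn^{\delta/(2+2\delta)}\big).$$

Apply (T1), sum over $l\le n^5$, and use the Borel–Cantelli lemma. ∎

### C. A uniform bound for the likelihood ratio

Theorem 1 rests on the following result.

**PROPOSITION 1.** *Assume (A1) and (A2). Eventually, every admissible pair satisfies*

$$\Lambda_n(k,l)\le C(k+l+\log\log n).$$

*Moreover, the maximum of $\Lambda_n(k,l)^+/(k+l)$ over the admissible pairs is $O_P(1)$.*

We first bound the gain $G$ by a quadratic form in the noise when $v$ is bounded. Put $d=\max(s,t)$. For an interval $I$, let $z_I$ be the increasing affine map of its closure onto $[-1,1]$. Let $\Pi_I$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(p(X_i)\mathbf 1_I(X_i))_{i\le n}$ with $\deg p<d$. For $X_i\in I$, denote its $i$th diagonal entry by $h_i$. For $\xi\in\mathbb R^n$, define

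$$W_I(\xi)=\sum_{j\ge0}2^{-j}\big|\Pi_I\big(\xi_iz_I(X_i)^j\big)_{i\le n}\big|^2 .$$

Let $\varphi$ be an entire function bounded by $A$ on the disc $|z|\le2$. Its $j$th Taylor coefficient is at most $A2^{-j}$ in modulus. By the Cauchy–Schwarz inequality, for $\deg p<d$,

$$\sum_I\xi_ip(X_i)\varphi(z_I(X_i))-c\sum_Ip(X_i)^2\le\frac{A^2}{2c}W_I(\xi). \tag{6}$$

With $g=m-m_0$ and $u=v-v_0$, and with all functions evaluated at $X_i$, we have

$$G_S(m,v)=\sum_S\big[2\epsilon_ige^{v_0/2-v}-g^2e^{-v}\big]+\sum_S\big[\zeta_i(1-e^{-u})-(e^{-u}-1+u)\big]. \tag{7}$$

Let $\mathcal I$ be the common refinement of the partitions into $k$-, $l$-, $k_0$- and $l_0$-cells. Let $\mathcal I'$ be that of the partitions into $l$- and $l_0$-cells. For an $l$-cell $S$, put

$$\mathcal W_S=\sum_{I\in\mathcal I,\,I\subset S}W_I(\epsilon)+\sum_{I\in\mathcal I',\,I\subset S}W_I(\zeta),\qquad \mathcal W_n(k,l)=\sum_S\mathcal W_S .$$

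Suppose $\|v\|_S\le R$. On each $I$, regard $v$ and $v_0$ as polynomials in $z_I$. They are bounded on $|z|\le2$ by a constant depending on $R$. Also $e^{-v}\ge c$ and $e^{-u}-1+u\ge cu^2$ on $S$. Apply (6) to the first sum in (7) with $p=g$ and $\varphi=2e^{v_0/2-v}$. Apply it to the second with $p=u$ and $\varphi=(1-e^{-u})/u$. This gives

$$G_S(m,v)\le C_R\mathcal W_S\qquad\text{whenever }\|v\|_S\le R. \tag{8}$$

The terms with $j=0$ show that $(\sum_S\zeta_i)^2\le N_S\mathcal W_S$. Hence

$$F_S(m_0,v_0)\le CN_S+\mathcal W_S. \tag{9}$$

**LEMMA 1.** *Assume (A1) and (A2). Eventually, $\mathcal W_n(k,l)\le C(k+l+\log\log n)$ for all $k,l\le n$. Moreover, $\max_{k,l\le n}\mathcal W_n(k,l)/(k+l)=O_P(1)$.*

*Proof.* Put $D=k+l$. Both refinements have at most $CD$ intervals. Their lengths are at least $c/D^2$ in $\mathcal I$ and at least $c/D$ in $\mathcal I'$. We treat together the two cases $(\xi,\mathcal J)=(\epsilon,\mathcal I)$ and $(\zeta,\mathcal I')$.

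*The design.* By Chernoff's bound, eventually every $\lfloor n/(\log n)^{3/2}\rfloor$-cell contains at least half its expected number of points. By Markov's inequality for polynomials, $|p|\ge\|p\|_I/2$ on a subinterval of $I$ of length $c|I|$. So eventually

$$\sum_Ip(X_i)^2\ge cn|I|\,\|p\|_I^2\qquad\text{for all }I\text{ with }|I|\ge(\log n)^2/n\text{ and all }\deg p<d. \tag{10}$$

Consequently, for every interval $I$ and every $X_i\in I$,

$$h_i\le\min\{1,\;C(\log n)^2/(n|I|)\}. \tag{11}$$

*Truncation.* Let $\xi_i^N$ be the variable $\xi_i\mathbf 1\{|\epsilon_i|\le N^{1/q}\}$ minus its mean. That mean is $O(N^{-1/2})$, and $\max_{i\le N}|\epsilon_i|\le N^{1/q}$ a.s. for large $N$. The function $(\sum_{I\in\mathcal J}W_I(\cdot))^{1/2}$ is a seminorm bounded by $\sqrt2$ times the Euclidean norm. Thus, for $n\le N$, replacing $\xi$ by $\xi^N$ changes it by at most $C$, eventually. We make this replacement. The new variables are bounded by $CN^{1/q}$ in the first case and by $CN^{2/q}$ in the second.

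*Large models: $D>\log n$.* Take $N=n$ and condition on a design satisfying (11). Let $e_i$ be the coordinate vectors of $\mathbb R^n$. Then $\sum_IW_I(\xi^n)=\|\sum_i\xi_i^ny_i\|^2$, where

$$y_i=\big(2^{-j/2}z_I(X_i)^j\,\Pi_Ie_i\big)_{I,j}.$$

We have $\|y_i\|^2\le2h_i$ and $\sum_ih_i\le CD$. The seminorm bound gives $\sum_i\langle y_i,y\rangle^2\le2\|y\|^2$. So (T2) applies with $V=CD$ and $V_*=C$.

By (11), $h_i\le CDn^{-1/2}\log n$ in the first case; here we use $\min(1,x)\le\sqrt x$. In the second case $h_i\le CDn^{-1}(\log n)^2$. Since $q>4$, in both cases we may take $b^2=CDn^{-c}$. With $x=5\log n$, (T2) gives $\sum_IW_I(\xi^n)\le CD$ outside an event of probability $n^{-5}$. Summing over the at most $n^2$ pairs shows that eventually $\mathcal W_n(k,l)\le CD$ throughout this range.

*Small models: $D\le\log n$.* Take $N=2^r$ with $N/2<n\le N$. Now (10) applies to every $I\in\mathcal J$. A polynomial with $\sum_Ip(X_i)^2\le1$ therefore has coefficients $O((n|I|)^{-1/2})$ in the variable $z_I$. It follows that

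$$\sum_IW_I(\xi^N)\le\frac CN\Big\|\sum_{i\le n}Z_i\Big\|^2,\qquad Z_i=\xi_i^N\big(2^{-j/2}|I|^{-1/2}z_I(X_i)^j\mathbf 1_I(X_i)\big)_{I,j}.$$

The $Z_i$ are i.i.d. and centred, and they satisfy

$$E\|Z_i\|^2\le CD,\qquad E\langle Z_i,y\rangle^2\le C\|y\|^2,\qquad \|Z_i\|\le CN^{2/q}\log N .$$

For $0<x\le\log N$, apply (T2) at level $D+x$, noting that $b^2(D+x)^2=o(N)$. Together with (T3), this gives

$$P\Big(\max_{n\le N}\Big\|\sum_{i\le n}Z_i\Big\|^2>CN(D+x)\Big)\le3e^{-D-x}.$$

The sum over all pairs with $D\le\log N$ is at most $3e^{-x}$. Taking $x=2\log\log N$ makes this summable in $r$ and proves the first assertion. Taking $x$ fixed and large proves the second. ∎

The next lemma is the step that uses admissibility. Irregular cells can be numerous only if some cell is degenerate.

**LEMMA 2.** *Assume (A1) and (A2). Define regularity with*

$$\mu=n/l,\qquad\rho=\min(1,n/k)^s,\qquad\alpha=f_*/(32t^2),\qquad\beta=2f^* .$$

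*There is $\gamma>0$ such that, eventually, every admissible pair with $k\le n\log n$ satisfies*

$$\sum_{S\ \mathrm{irregular}}N_S\le l/\log n. \tag{12}$$

*Proof.* By Theorem 2 we may assume $l\le n$, so there are at most $n^2\log n$ pairs. By (T1) and (C3), it suffices to prove the following in the Poisson model, uniformly over these pairs: with probability $1-O(n^{-5})$, either some cell is degenerate or (12) holds. Put $\nu=\rho\mu$.

*Case 1: $\nu\le c_0\log n$, with $c_0$ small.* A Poisson variable with mean $\lambda$ is at most $s$ with probability at least $\exp\{-\lambda\min(1,\lambda)^s\}$. For $\lambda\ge1$, this follows by considering the value zero. For $\lambda<1$, the complementary probability is at most $\lambda^{s+1}/2$.

Let $A_S$ be the event that $S$ shares at most $s$ points with each $k$-cell. The intersections of $S$ with the $k$-cells have Poisson means at most $f^*n/k$, and these means sum to at most $f^*\mu$. Thus $P(A_S)\ge e^{-C\nu}$. Moreover,

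$$P(A_S)\ge P(N_S\le1)\ge(1+f_*)P(N_S=0).$$

Hence $S$ is degenerate with probability at least $ce^{-C\nu}$. Fix $c_0$ so that this is at least $cn^{-1/2}$. There are $l=\rho n/\nu\ge cn/(\log n)^{s+1}$ independent cells. So the probability that none is degenerate is $O(n^{-5})$.

*Case 2: $\nu>c_0\log n$.* We claim that, for a suitable $\gamma$,

$$P(S\text{ is irregular})\le Ce^{-c\nu}. \tag{13}$$

Cut $S$ into $8t^2$ equal parts. Except with probability $Ce^{-c\mu}\le Ce^{-c\nu}$, each part contains between half and twice its expected number of points. Markov's inequality $\|w'\|_S\le2t^2\|w\|_S/|S|$ shows that $|w|\ge\|w\|_S/2$ on one whole part. This gives (R1).

For (R2), put $\bar k=k\lceil n/k\rceil$. Then $\mathcal M_k\subset\mathcal M_{\bar k}$ and $\max(n,k)\le\bar k\le2\max(n,k)$. Since $\bar k/l\ge\nu\to\infty$, each subinterval $J$ contains at least $\bar k/(2lT)$ whole $\bar k$-cells for large $n$.

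Each of these cells contains exactly $s+1$ points with probability at least $c(n/\bar k)^{s+1}$. By (C2), its residual sum of squares then exceeds a fixed positive constant with conditional probability at least $1/2$. These events are independent, and the expected number that occur in $J$ is at least

$$c(\bar k/l)(n/\bar k)^{s+1}\ge c2^{-s}\nu .$$

Chernoff's bound gives (R2), for small $\gamma$, except with probability $Ce^{-c\nu}$. This proves (13).

If $\nu\ge C_0\log n$ with $C_0$ large, (13) shows that all cells are regular with probability $1-O(n^{-5})$.

Otherwise $\mu\le C_0(\log n)^{s+1}$, and so $l\ge cn/(\log n)^{s+1}$. With probability $1-O(n^{-5})$, every cell then has at most $(\log n)^{s+2}$ points. By (13) and Hoeffding's inequality, with probability $1-O(n^{-5})$ there are at most $Cln^{-c}+\sqrt l\log n$ irregular cells. The product of these two bounds is at most $l/\log n$ for large $n$. ∎

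*Proof of Proposition 1.* The following bounds hold eventually, simultaneously for all admissible pairs. By Theorem 2, $l\le n$. By (C2) and (2), $F_S\ge-CN_S\log n$ on every cell. Also $F(m_0,v_0)\le Cn$.

If $k>n\log n$, these facts give $\Lambda_n(k,l)\le Cn\log n\le Ck$.

If $n<k\le n\log n$, use (3) on the regular cells and (12) for the others. We obtain

$$\Lambda_n(k,l)\le Cn+Cn\log(e/\rho)+Cl\le C(k+l).$$

Finally let $k\le n$, so that $\rho=1$. On a regular cell, (3) and (9) give

$$G_S(m,v)\le\mu\big(C-\tfrac12\alpha\|v\|_S\big)+\mathcal W_S .$$

This is at most $\mathcal W_S$ if $\|v\|_S>2C/\alpha$. Otherwise (8) applies. Thus $G_S\le C\mathcal W_S$ on every regular cell, for all $(m,v)$. On an irregular cell, (9) gives $G_S\le CN_S\log n+\mathcal W_S$. Summing and using (12), we get

$$\Lambda_n(k,l)\le C\mathcal W_n(k,l)+Cl .$$

Lemma 1 completes the proof. ∎

### D. Proof of Theorem 1 and the corollaries

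Put $\Delta=sk+tl-d_1-d_2$. The pair $(k_0,l_0)$ is eventually admissible, and $\Lambda_n(k_0,l_0)\ge0$. It is strictly preferred to $(k,l)$ exactly when

$$R_n(k,l):=\Lambda_n(k,l)-\Lambda_n(k_0,l_0)<2a_n\Delta. \tag{14}$$

For a fixed incorrect pair, (14) holds eventually, by (C5) and $a_n=o(n)$.

For a fixed correct pair other than $(k_0,l_0)$, we have $\Delta>0$. By (C1), the bases in (4) can be chosen to extend those for $(k_0,l_0)$. Then

$$R_n(k,l)=\frac1n\Big|\sum_{i\le n}U_i'\Big|^2+o(1)\quad\text{a.s.}, \tag{15}$$

where $U_i'$ consists of the $\Delta$ additional coordinates of $U_i$. Its covariance matrix is the identity if $l=l_0$, and $\kappa$ times the identity if $k=k_0$.

Note also that $2\Delta\ge k+l$ whenever $k+l\ge2(d_1+d_2)$.

(i) Let $a_n\to\infty$. By the second part of Proposition 1, with probability tending to one, (14) holds for all admissible pairs with $k+l\ge2(d_1+d_2)$. Finitely many pairs remain. The incorrect ones have been dealt with, and $R_n=O_P(1)$ for the correct ones.

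Conversely, $R_n(2k_0,l_0)$ converges in law to $\chi^2_{d_1}$. If $a_n$ is bounded along a subsequence, then $(2k_0,l_0)$ is strictly preferred with probability bounded away from zero along it.

(ii) Apply (T4) to $R_n(2k_0,l_0)$ with $b_n=2d_1a_n$, and to $R_n(k_0,2l_0)/\kappa$ with $b_n=2d_2a_n/\kappa$. If (5) diverges, one of these two pairs is strictly preferred to $(k_0,l_0)$ infinitely often, a.s. If (5) converges, both satisfy (14) eventually.

Assume convergence from now on. By monotonicity,

$$e^{-d_1a_n}\log n\le\sum_{j\le n}j^{-1}e^{-d_1a_j}\le C,$$

and the same holds with $d_2/\kappa$ in place of $d_1$. Hence

$$\liminf a_n/\log\log n\ge a_* . \tag{16}$$

By Proposition 1 and (16), there is a fixed $D_0$ such that, eventually, (14) holds for all admissible pairs with $k+l\ge D_0$.

It remains to consider finitely many correct pairs. By (15) and the law of the iterated logarithm, $\limsup R_n/(2\log\log n)=\lambda$ a.s., where $\lambda$ is the largest eigenvalue of $\operatorname{Cov}U_1'$. In view of (16), it suffices to show that $\lambda<a_*\Delta$. There are three cases.

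- If $l=l_0$ and $k\ge3k_0$, then $\lambda=1\le a_*d_1<a_*\Delta$.
- If $k=k_0$ and $l\ge3l_0$, then $\lambda=\kappa\le a_*d_2<a_*\Delta$.
- If $k>k_0$ and $l>l_0$, let $r=\operatorname{Corr}(\epsilon,\epsilon^2)$. Since $\epsilon$ has a density, $|r|<1$. By the Cauchy–Schwarz inequality, $\lambda$ is at most the larger eigenvalue of
$$\begin{pmatrix}1&|r|\sqrt\kappa\\|r|\sqrt\kappa&\kappa\end{pmatrix}.$$
This matrix is positive definite with trace $1+\kappa$. So $\lambda<1+\kappa\le a_*(d_1+d_2)\le a_*\Delta$.

This proves the theorem. ∎

Corollary 1 follows from Theorem 1(ii) and (C5) applied to $(k_0,l_0)$.

In the first case of Corollary 2, all listed pairs are eventually admissible by Theorem 2(i), and we have just proved (14) for all admissible competitors. In the second case, Theorem 2(ii) gives a deterministic subsequence along which $\mathcal S_n(1,L_n)=\infty$ eventually, whereas $\mathcal S_n(k_0,l_0)$ is eventually finite. ∎

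### E. Proof of Theorem 3

For $I\in\mathcal I$, let $\Gamma_I$ be the supremum of $G_I(m,v)$ over polynomials $m$ and $v$ of degrees less than $s$ and $t$, with $\|v\|_I\le tB$. Then $\Gamma_I\ge0$ and $\Lambda_n^B(k,l)\le\sum_I\Gamma_I$. We condition on the design, which makes the $\Gamma_I$ independent.

Fix an integer $p\ge2$, and let $H=\{i:X_i\in I,\ h_i>1/p\}$. This set has at most $dp$ elements. Let $\zeta^\circ$ be $\zeta$ with its coordinates in $H$ replaced by zero. Since $1-e^{-u}$ is bounded, (6) and (7) give

$$\Gamma_I\le C\Big(W_I(\epsilon)+W_I(\zeta^\circ)+\sum_{i\in H}|\zeta_i|\Big).$$

The $i$th coordinate of a unit vector in the range of $\Pi_I$ has square at most $h_i$. Expand in an orthonormal basis of this range. The $j$th term of each $W_I$ is then $2^{-j}$ times a sum of at most $d$ squared linear forms. These forms are $\sum b_i\epsilon_i$ or $\sum b_i\zeta_i$, with $\sum b_i^2\le1$. In the second case we also have $\max|b_i|\le p^{-1/2}$.

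The first forms are Gaussian, with $L^{2p}$ norm at most $C\sqrt p$. By Bernstein's inequality, the second have $L^{2p}$ norm at most $C(\sqrt p+p\max|b_i|)\le C\sqrt p$. The same inequality bounds the $L^p$ norm of $\sum_{i\in H}|\zeta_i|$ by $Cp$.

Thus $\|\Gamma_I\|_p\le Cp$ for every $p\ge2$, and therefore $Ee^{\Gamma_I/C}\le2$. The constant does not depend on the design. There are at most $C(k+l)$ intervals in $\mathcal I$, so independence gives

$$P\big(\Lambda_n^B(k,l)>C(k+l+x)\big)\le e^{-k-l-x},\qquad x>0.$$

Summing over $\mathbb N^2$, we obtain

$$P\big(\Lambda_n^B(k,l)>C(k+l+x)\text{ for some }(k,l)\big)\le e^{-x}.$$

Recall that $\Lambda_n^B(k',l')\ge0$. Take $x$ fixed and large for the first assertion, and $x=2\log n$ for the second. In each case this excludes all pairs with $k+l$ above a fixed bound.

Consider one of the finitely many remaining pairs. If its bounded model contains $(m_0,v_0)$, then $\Lambda_n^B\le\Lambda_n$. By (4), this is $O_P(1)$, and $O(\log\log n)$ a.s. Such a pair therefore loses if its dimension is larger. If its bounded model does not contain $(m_0,v_0)$, then compactness and (17) below give $\limsup\Lambda_n^B/n<0$ a.s. Such a pair loses because $a_n=o(n)$. ∎

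## Appendix I. Verification of properties (C2)–(C5)

**(C2).** The design points are distinct a.s. Given the design, $Q=(\sum b_iY_i)^2$ for a unit vector $b\in\mathbb R^{s+1}$. Some $|b_i|$ is at least $(s+1)^{-1/2}$, and $\sigma_0$ is bounded away from zero. So $\sum b_iY_i$ has a conditional density bounded by a constant, which gives the first claim. Take $y=n^{-s-3}$, sum over at most $n^{s+1}$ subsets, and apply the Borel–Cantelli lemma.

**(C3).** Let $S$ be degenerate. Choose $m\in\mathcal M_k$ interpolating the observations in $S$ with $w(X_i)<0$. Then $F(m,\lambda w\mathbf 1_S)\to-\infty$ as $\lambda\to\infty$.

Now let $S$ be nondegenerate and fix $m$. Let $Z$ be the set of indices with $X_i\in S$ and $(Y_i-m(X_i))^2\ge\delta_n$. By the definition of $\delta_n$, each $k$-cell contains at most $s$ of the other points of $S$. Hence every polynomial $w$ of degree less than $t$ with $w(X_i)\ge0$ for $i\in Z$ satisfies $\sum_Sw(X_i)\ge0$.

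By Farkas' lemma there are weights $\omega_i\ge0$ such that

$$\sum_Sw(X_i)=\sum_{i\in Z}\omega_iw(X_i)\qquad\text{for all }w\text{ of degree less than }t .$$

Taking $w=1$ gives $\sum\omega_i=N_S\le n$. Since $\omega x+\delta e^{-x}\ge-\omega\log(\omega/\delta)$ for all real $x$,

$$F_S(m,v)\ge\sum_{i\in Z}\big\{\omega_iv(X_i)+\delta_ne^{-v(X_i)}\big\}\ge-N_S\log(n/\delta_n).$$

This is (2). Summing over the cells completes the proof of the equivalence.

**(C4).** Put $R=\|v\|_S$. By Markov's inequality, $v$ oscillates by at most $2t^2R/T$ on each $J$. Let $A\ge0$ be the least number such that $\sup_Jv\ge-A$ for every $J$. Then $v\ge-A-2t^2R/T$ on $S$. By (R1) and the choice of $T$,

$$\sum_Sv(X_i)\ge\alpha\mu R-2\beta\mu(A+2t^2R/T)\ge\mu(\alpha R/2-2\beta A).$$

If $A>0$, then $v\le-A$ throughout some $J$. So, whether or not $A=0$, (R2) gives

$$\sum_S(Y_i-m(X_i))^2e^{-v(X_i)}\ge\gamma\rho\mu(e^A-1).$$

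Finally, $\gamma\rho(e^A-1)-2\beta A\ge-C\log(e/\rho)$ for all $A\ge0$. This proves (3).

**(C5).** Take $\mu=n$ and $\beta=\rho=1$. Since $f>0$, the uniform law of large numbers on $\{\|w\|_S=1\}$ gives (R1) eventually, for some $\alpha>0$. The least squares residual in (R2), divided by $n$, converges to a limit no smaller than $E\sigma_0^2(X)\mathbf 1_J(X)>0$. Thus all cells are eventually regular for some $\gamma>0$.

Consider $(m,v)$ with $F(m,v)\le F(0,0)$, and note that $F(0,0)\le Cn$ eventually. By (3), $\|v\|_\infty\le C$. It follows that $\sum m(X_i)^2\le Cn$. The empirical Gram matrix of $\mathcal M_k$ has a nonsingular limit, so $\|m\|_\infty\le C$. Hence the supremum is eventually attained, and only in a fixed compact set.

By (7) and the uniform strong law (Jennrich (1969)), almost surely and uniformly on compact sets,

$$n^{-1}G(m,v)\to-E\big[g^2e^{-v}+e^{-u}-1+u\big](X). \tag{17}$$

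The limit is continuous, and it is negative unless $(m,v)=(m_0,v_0)$. This settles the incorrect case. In the correct case it shows that the maximizers converge to $(m_0,v_0)$.

In that case write $g=\sigma_0\theta_1^T\phi$ and $u=\sqrt2\,\theta_2^T\psi$. At $\theta=0$, the gradient of $G$ is $2\sum U_i$. The Hessian at zero is a sum of i.i.d. matrices with finite variance and with mean equal to $-2$ times the identity. The third derivatives are $O(n)$ near zero, a.s. With $r_n=\sqrt{\log\log n/n}$, the law of the iterated logarithm gives $\sum U_i=O(nr_n)$ and

$$G=2\theta^T\sum_{i\le n}U_i-n|\theta|^2\{1+O(r_n+|\theta|)\}.$$

Since $G\ge0$ at a maximizer, every maximizer is $O(r_n)$. On that scale the remainder is $O(nr_n^3)=o(1)$, which proves (4). ∎

## Appendix II. A positive design density is not enough

Let $s=1$, $t=2$, $m_0=v_0=0$, $\epsilon\sim N(0,1)$ and $a_n=\frac12\log n$. We construct $f>0$ such that

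$$\liminf P((\hat k,\hat l)=(1,1))<1.$$

Give $S_j=[2^{-j},2^{1-j})$ probability $2^{-j}$, for $j\ge1$. Conditionally on $X\in S_j$, let $z=z_{S_j}(X)$ be uniform on $[-1,1]$ with probability $1/M_j$, and uniform on $[-1/M_j,1/M_j]$ otherwise. The integers $M_j\ge8^j$ are chosen below. Consider the pair $k=l=2^j$ at sample size $n_j=2^jM_j$.

Here a cell is nondegenerate if it has at least two points on each side of its sample mean. Indeed, an affine $w$ that is negative at the mean is negative on one whole side of it. We examine three kinds of cells.

*Cells inside $[2^{1-j},1)$.* Their design laws depend only on $M_1,\dots,M_{j-1}$. Choose $M_j$ so large that they are all nondegenerate with probability at least $1-1/j$.

*The cell $[0,2^{-j})$.* Rescale it to $[0,1)$. Whatever the later $M_i$ are, its conditional law has mean $1/2$ and gives mass $1/4$ to each of $[0,1/4)$ and $(3/4,1)$. So it is nondegenerate with probability tending to one.

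*The cell $S_j$.* With probability bounded away from zero, exactly one observation in $S_j$ comes from the wide component, and it has $z\in[1/4,1/2]$ and response $y$ with $|y|\le1/10$. Condition on this event. The cell has $M_j(1+o_P(1))$ other points, at which $M_jz$ is uniform on $[-1,1]$. The sample mean of $M_jz$ lies in $(1/5,3/5)$ with probability tending to one. So this cell is also nondegenerate with probability tending to one.

Take $m=y$ and $v=-M_jz/2$ on $S_j$, and $m=v=0$ elsewhere. The exceptional observation contributes at least $M_j/8$ to $G$. Each of the others has expected contribution

$$1-2(1+y^2)\sinh(1/2)>-0.06 .$$

Hence, with probability bounded away from zero, $(2^j,2^j)$ is admissible and $\Lambda_{n_j}(2^j,2^j)\ge M_j/20$. On the other hand, $\Lambda_{n_j}(1,1)=O_P(1)$ by (C5), and $2a_{n_j}\Delta\le3\cdot2^j\log n_j=o(M_j)$. So $(2^j,2^j)$ is strictly preferred to $(1,1)$ with probability bounded away from zero. ∎
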